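# Tracking the Best Bandit Arm with Few Policy Updates and an Unknown Number of Changes

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a stochastic bandit problem with $K$ arms, horizon $T$ and $L$ changes of the mean rewards, regret $\tilde O(\sqrt{KLT})$ is attainable even if $L$ is unknown. We show that an algorithm with this guarantee must update its distribution over the arms $\tilde\Omega(\sqrt{T/K})$ times on a problem where nothing ever changes. When a bound on $L$ is given, $O(\log^2 T)$ updates suffice on that problem. More generally, if $\tilde O(U)$ updates are allowed in expectation on stationary problems, where $1\le U\le\sqrt{T/K}$, then not knowing $L$ multiplies the minimax regret by $(T/(KU^2))^{1/14}$ for the worst $L$, up to logarithmic factors. This follows from matching lower and upper bounds on the trade-off between stationary regret, updates, and regret under $L$ changes. The lower bound uses Bernoulli rewards, constant gaps, and changes that are fixed in advance.

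**Keywords:** switching bandits, lower bounds, adaptation, rare policy updates

## 1. Introduction

In the switching bandit problem, a learner repeatedly selects one of $K$ arms whose mean rewards change at unknown times. Auer, Gajane and Ortner (2019) showed that the number $L$ of changes need not be known: their algorithm ADSWITCH has regret $O(\sqrt{KLT\log T})$ for every $L$. They also explain what makes this difficult. For known $L$, it is enough to sample each inferior arm with a small constant probability. For unknown $L$, ADSWITCH instead interrupts its play at random times and samples an inferior arm consecutively. With constant gaps this happens roughly $\sqrt{KT}$ times, even when the rewards are stationary.

The two strategies make very different demands on the system that runs them. A fixed random allocation is deployed once and then only monitored, whereas each interruption deploys a new allocation. We ask how far the guarantee of ADSWITCH can be improved in this respect: how many policy updates does it take to adapt to $L$?

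We answer this question up to logarithmic factors, for rewards in $[0,1]$ and changes that are fixed in advance. Nearly optimal regret for all $L$ takes $\tilde\Theta(\sqrt{T/K})$ updates on stationary problems. With polylogarithmically many such updates, the best guarantee proportional to $\sqrt L$ is $\tilde\Theta(K^{3/7}T^{4/7}\sqrt L)$. We also determine the trade-off between these extremes.

### 1.1. Related work

For known $L$, EXP3.S (Auer et al., 2002) has regret $\tilde O(\sqrt{KLT})$, and regret of order $\min\{T,\sqrt{KLT}\}$ is unavoidable (see Wei et al., 2016). Adaptation to unknown $L$ has been extended to contextual bandits (Chen et al., 2019), to a general reduction (Wei and Luo, 2021), to switches of the best arm (Suk and Kpotufe, 2022), and to oblivious adversaries (Zhang, 2026). All these algorithms intensify exploration on many random intervals. Change detection with evenly spread exploration has been analyzed under the assumption that changes are far apart (Besson et al., 2022).

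The closest lower bounds are the following. Garivier and Moulines (2011) show that stationary regret $B$ forces regret of order $T/B$ with two change points. Marinov and Zimmert (2021) obtain order $\min\{T,LKT/B\}$, and Qian and Wei (2026) prove a two-armed version with deterministic losses. The last two results need an adversary that reacts to the learner, and by the guarantee of ADSWITCH they fail in general for changes fixed in advance. We show that the bound $LKT/B$ does hold for such changes when updates are limited, up to a critical value of $L$. Beyond that value the optimal additional regret grows like $L^{1/3}$.

For stationary problems, very few batches or updates suffice (Perchet et al., 2016; Gao et al., 2019; Simchi-Levi and Xu, 2022). We count updates of a randomized policy, as in the rare policy switch model of Ruan et al. (2021). We are not aware of earlier work that determines the number of updates needed for adapting to $L$.

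Several of our tools are borrowed. The hard problems are a sparse, randomized version of the example in Section 2.1.2 of Auer et al. (2019). We place the changes in a little-sampled period, as Garivier and Moulines (2011) do, and apply the second moment method for sparse mixtures (Ingster, 1997; Baraud, 2002). Our algorithm uses inverse gap weighting (Abe and Long, 1999), precision sampling (Andoni et al., 2011), and heavy-tailed rates on dyadic intervals, which also appear in Zhang (2026). One of its tests is built from betting products (Waudby-Smith and Ramdas, 2024).

### 1.2. Outline

The results are stated in Section 2, together with some intuition. We prove the lower bound in Section 3. Sections 4 and 5 present and analyze the matching algorithm. Two auxiliary lemmas are proved in the appendix.

## 2. Problem statement and results

Let $2\le K\le T$. The reward of arm $a$ at time $t$ is drawn independently from a distribution on $[0,1]$ with mean $\mu_t(a)$. These distributions are fixed in advance. We write $\mu_t^*=\max_a\mu_t(a)$ and count the start as a change,
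$$L=1+\#\{2\le t\le T:\mu_t\ne\mu_{t-1}\}.$$
A problem is *stationary* if $L=1$.

An algorithm knows $K$ and $T$. At time $t$ it computes a distribution $p_t$ over the arms, its *policy*, from its observations and its private randomness. Then $a_t$ is drawn from $p_t$ with fresh randomness, and the reward $r_t$ is observed. The regret is
$$R=\mathbb E\sum_{t=1}^T[\mu_t^*-\mu_t(a_t)].$$
An *update* is a time $t\ge2$ with $p_t\ne p_{t-1}$. Update times may be chosen adaptively. Every bandit algorithm fits this description, since $p_t$ may be a point mass.

The notations $\tilde O$, $\tilde\Omega$, $\tilde\Theta$ and $\lesssim$ hide absolute constants and fixed powers of $\log T$. The letter $c$ denotes positive absolute constants.

Let $\mathcal P_0$ be the stationary Bernoulli problem in which arm 1 has mean $5/8$ and all other arms have mean $1/2$. For a regret budget $B$ and an update budget $U$ we put
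$$N=\frac{B}{KU}.$$

**Theorem 1** *Let $U\ge1$ and $0<B\le T/256$. Suppose that on $\mathcal P_0$ an algorithm has regret at most $B$ and makes at most $U$ updates in expectation. Then for every integer $300\le L\le T$ there is a Bernoulli problem with at most $L$ changes, differing from $\mathcal P_0$ in a single arm, on which*
$$R\ \ge\ c\,\frac{KT}{B}\min\{L,\ (LN)^{1/3},\ N\}.$$

**Corollary 2** *Let $\rho,U\ge1$. Suppose that an algorithm has regret at most $\rho\sqrt{KLT}$ on every Bernoulli problem, where $L$ is the problem's number of changes. If it makes at most $U$ updates in expectation on $\mathcal P_0$, then*
$$\rho\ \ge\ c\left(\frac{T}{KU^2}\right)^{1/14}.$$
*In particular, $\rho=\tilde O(1)$ requires $U=\tilde\Omega(\sqrt{T/K})$.*

**Theorem 3** *The algorithm LAZYSWITCH of Section 4 can be tuned to give any one of the following guarantees. Updates are counted in expectation.*

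*(a) Given $\sqrt{KT}\le B\le T$ and $1\le U\le T$, it makes $\tilde O(U)$ updates on stationary problems, and on every problem*
$$R=\tilde O\Big(B+\sqrt{KLT}+\frac{KT}{B}\min\{L,(LN)^{1/3}\}\Big).$$

*(b) Given $1\le U\le\sqrt{T/K}$, on every problem it makes $\tilde O(U\sqrt L+L)$ updates and*
$$R=\tilde O\Big(\big(T/(KU^2)\big)^{1/14}\sqrt{KLT}\Big).$$

*(c) Given $L_0\le T$, on every problem with $L\le L_0$ it makes $O(L\log^2T)$ updates and $R=\tilde O(\sqrt{KL_0T})$.*

Parts (a) and (b) use no information about $L$. Part (b) matches Corollary 2, and part (c) shows that the loss comes from not knowing $L$.

Part (a), capped at $T$, is optimal for every $L$ up to logarithmic factors. Consider an algorithm whose worst regret on stationary problems is $B\ge\sqrt{KT}$, and which makes at most $U$ updates on them. Over problems with at most $L$ changes it incurs the first term by definition, and the second by the known lower bound. The third term is $O(\sqrt{KLT})$ if $L<300$ or $L>N^2$. Otherwise it is supplied by Theorem 1, unless $B>T/256$, in which case the first term is already of order $T$.

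For example, take two arms, stationary regret $\tilde O(\sqrt T)$ and $\tilde O(1)$ updates on stationary problems. Then the optimal regret under $T^{1/4}$ changes is $\tilde\Theta(T^{3/4})$, compared with $\tilde O(T^{5/8})$ for ADSWITCH.

### 2.1. Why updates are needed and how to save them

This section is informal and is not used in the proofs.

#### 2.1.1. SPARSE CHANGES HIDE FROM A FIXED POLICY

On $\mathcal P_0$, the algorithm typically keeps its policy for $\tau\approx T/U$ steps and samples an inferior arm at rate $p\approx B/(KT)$. Split such a period into $M=\tau/W$ windows of length $W\le1/p$. In $n$ random windows, move the mean of this arm up or down by $1/4$.

A single sample from a window reveals nothing. Two samples from the same perturbed window are positively correlated, however. There are about $n(pW)^2$ such pairs, while the noise from the pairs in all windows has order $\sqrt M\,pW$. So the changes stay hidden if $npW\le\sqrt M$. Maximizing the regret $nW$ under these constraints gives Theorem 1.

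#### 2.1.2. RANDOM RATES KEEP THE CHANGES FROM SPREADING

Against equal sampling rates, many more changes could be hidden by spreading them over all arms and the whole horizon. To prevent this, we make the rates random and heavy-tailed. Changes that touch many arms, or many time intervals, then meet one that is sampled unusually often. Unequal rates across arms cost no updates. Across time, we allow a $y$-fold rate only on intervals of length at least $\tau/y$, which keeps the number of updates near $T/\tau$.

## 3. Proof of the lower bound

### 3.1. Choosing the parameters

Put $n=\lfloor(L-1)/4\rfloor$, so that $n\ge\max\{72,L/5\}$, and let
$$\bar p=\frac{256B}{KT}\le\frac12,\qquad \bar\tau=\frac{T}{8U},\qquad W^*=\min\Big\{\frac1{\bar p},\ \Big(\frac{\bar\tau}{2n^2\bar p^2}\Big)^{1/3},\ \frac{\bar\tau}{n}\Big\}.$$
Since $T/U=NKT/B$, it suffices to prove $R\ge c\,nW^*$.

Suppose first that $W^*<1$. In each of the first $n$ steps, set the mean of arm 2 to $1/4$ or $3/4$ by an independent fair coin. In such a step the best mean is $11/16$ on average, while the algorithm earns at most $10/16$. Some outcome of the coins therefore gives $R\ge n/16\ge nW^*/16$, with at most $n+1\le L$ changes.

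From now on let $W^*\ge1$. Put $W=\lfloor W^*\rfloor$, $M=\lfloor\bar\tau/W\rfloor$, $\tau=MW$ and $\gamma=n/M$. Then $M\ge n$ and $M\ge\bar\tau/(2W)$, so that
$$\gamma\le1,\qquad W\bar p\le1,\qquad M\gamma^2(W\bar p)^2\le1.\tag{1}$$

### 3.2. Finding a period in which an arm is rarely sampled

The horizon contains $Q=\lfloor T/\tau\rfloor\ge T/(2\tau)$ disjoint periods of length $\tau$. For a period and an arm $a\ge2$, let $F$ be the event that $p_t(a)\le\bar p$ throughout the period.

Call a period *unsteady* if the probability of some arm varies within it by more than a factor of two. Each unsteady period contains an update. If $F$ fails in a period that is not unsteady, then $p_t(a)>\bar p/2$ throughout that period. Moreover, on $\mathcal P_0$ we have $\mathbb E_0\sum_t\sum_{a\ge2}p_t(a)\le8B$. Hence the average of $\mathbb P_0(F^c)$ over all periods and all arms $a\ge2$ is at most
$$\frac UQ+\frac{16B}{Q(K-1)\tau\bar p}\le\frac{2\tau U}{T}+\frac{64B}{KT\bar p}\le\frac12.$$
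We fix a period and an arm $a$ with $\mathbb P_0(F)\ge1/2$.

### 3.3. Hiding the changes

Split the period into $M$ windows $I$ of length $W$. Independently for each window, let $\xi_I$ be $+1$, $-1$ or $0$ with probabilities $\gamma/2$, $\gamma/2$ and $1-\gamma$. The problem $\mathcal P_\xi$ has $\mu_t(a)=1/2+\xi_I/4$ for $t\in I$, and agrees with $\mathcal P_0$ otherwise.

**Lemma 4** $\mathbb E_\xi\,\mathbb P_\xi(F)\ge\mathbb P_0(F)-0.13$.

**Proof** Consider an observer who, at each step of the period and independently with probability $\bar p$, is shown a reward of arm $a$.

The observer can simulate the algorithm until $F$ is decided. The steps before the period, and the rewards of the other arms, do not depend on $\xi$. Within the period, the observer stops as soon as $p_t(a)>\bar p$. Otherwise, if a reward is shown, it selects $a$ with probability $p_t(a)/\bar p$ and passes on that reward. Whenever it does not select $a$, it draws an arm from $p_t$ conditioned on being different from $a$. This reproduces the law of the interaction. So it suffices to bound the total variation distance between the laws of the observer's data under $\mathcal P_0$ and under the mixture over $\xi$.

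Let $z_t$ be the shown reward minus $1/2$, with $z_t=0$ if nothing is shown. The likelihood ratio of the mixture is
$$\Gamma=\prod_I(1-\gamma+\gamma X_I),\qquad X_I=\frac12\prod_{t\in I}(1+z_t)+\frac12\prod_{t\in I}(1-z_t).\tag{2}$$
Under $\mathcal P_0$ the $z_t$ are independent, with mean zero and variance $\bar p/4$. Thus $\mathbb E_0X_I=1$ and
$$\mathbb E_0X_I^2=\tfrac12(1+\bar p/4)^W+\tfrac12(1-\bar p/4)^W\le\cosh(W\bar p/4)\le1+(W\bar p)^2/16.$$
By (1), $\mathbb E_0\Gamma^2\le\exp(M\gamma^2(W\bar p)^2/16)\le e^{1/16}$. The total variation distance is at most $\frac12\sqrt{e^{1/16}-1}<0.13$. ∎

### 3.4. Bounding the regret from below

**Proof of Theorem 1** Call $\xi$ *typical* if at least $n/4$ of its entries equal $+1$ and at most $2n$ are nonzero. By Chebyshev's inequality, $\xi$ fails to be typical with probability at most $8/n+1/n\le1/8$. By Lemma 4, some typical $\xi$ has
$$\mathbb P_\xi(F)\ge1/2-0.13-1/8>1/5.$$
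The problem $\mathcal P_\xi$ has at most $4n+1\le L$ changes. In a window with $\xi_I=+1$, all other arms are at least $1/8$ worse than $a$, and on $F$ the policy gives them total probability at least $1/2$. Hence
$$R\ge\frac15\cdot\frac{nW}{4}\cdot\frac1{16}\ge\frac{nW^*}{640}.\qquad∎$$

**Proof of Corollary 2** Take $B=\rho\sqrt{KT}$, so that $N=\rho\sqrt{T/K}/U$. If $B>T/256$, then $\rho>\sqrt{T/K}/256$. If $N<300^2$, then $T/(KU^2)$ is bounded by a constant. The claim holds in both cases.

Otherwise, Theorem 1 with $L=\lceil\sqrt N\rceil$ gives
$$c\,\frac{\sqrt{KT}}{\rho}\sqrt N\le\rho\sqrt{2KT}\,N^{1/4}.$$
Thus $\rho^8\ge cN$, that is, $\rho^7\ge c\sqrt{T/K}/U$. ∎

**Remark 5** *Updates entered the proof only through unsteady periods. So both results remain true if $U$ merely bounds the expected maximal number of disjoint intervals within which the probability of some arm varies by more than a factor of two. Smaller adjustments can be allowed for free.*

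## 4. The rarely updating algorithm LAZYSWITCH

Let $\Lambda$ be the smallest power of two with $\Lambda\ge32\log T$, and let $Z_K=\sum_{i\le K}1/i$. Then $\Lambda\ge32$, and both $Z_K$ and $1+\log_2T$ are at most $\Lambda/4$.

Like ADSWITCH, the algorithm works in episodes that end when a change is detected. For each arm it keeps a set $\mathcal C(a)$ of values that could still be the arm's constant mean. An episode consists of phases of doubling length, and the policies for a phase are fixed at its start. The *dyadic intervals* of a phase are the phase itself and the intervals obtained from it by repeated halving.

**Algorithm 1** LAZYSWITCH

**Input:** $K$, $T$, and parameters $\sqrt{KT}\le B_\ell\le T^2$ and $1\le U_\ell\le T$ for $\ell=1,\dots,T$.

**For episodes** $\ell=1,2,\dots$: set $\mathcal C(a)=\{0,1/T,\dots,1\}$ for all $a$. Then run phases of planned length $H=1,2,4,\dots$ as follows, stopping at time $T$.

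1. *Estimates.* Let $\overline\mu(a)=\max\mathcal C(a)$ and $\underline\mu(a)=\min\mathcal C(a)$. Let $b$ maximize $\overline\mu$, and put $\theta=\overline\mu(b)$ and $g(a)=\theta-\overline\mu(a)$. These values stay fixed during the phase.
2. *Scales.* Let $\kappa=B_\ell/T+32\Lambda\sqrt{K/H}$. Let $\tau$ be the largest power of two not exceeding $\min\{H,T/U_\ell\}$.
3. *Weights of arms.* Draw independent uniform permutations $\sigma_1,\dots,\sigma_\Lambda$ of $\{1,\dots,K\}$, and put $w(a)=\frac1{\Lambda Z_K}\sum_i1/\sigma_i(a)$.
4. *Weights of times.* For each dyadic interval $D$, independently draw $Y_D\in[1,T]$ with $\mathbb P(Y_D\ge y)=1/y$ for $1\le y\le T$. Call $D$ *active* if $Y_D|D|\ge\tau$. Let $y_t$ be the largest $Y_D$ among the active intervals containing $t$.
5. *Play.* At time $t$, use $p_t(a)=w(a)\min\{1,\kappa y_t/g(a)\}$ for $a\ne b$, where $1/0=\infty$. Give the remaining probability to $b$.
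6. *Test.* After each step, remove from each $\mathcal C(a)$ every value $\nu$ that satisfies (3) or (4) below. If some $\mathcal C(a)$ becomes empty, end the episode.

The whole phase is always active, so $y_t\ge1$. The weights $w(a)$ sum to one. Hence every arm, including $b$, satisfies
$$p_t(a)\ge w(a)\min\{1,\kappa y_t/g(a)\}\qquad\text{and}\qquad w(a)\ge\frac1{K\Lambda}.$$

Both tests range over the intervals $D$ of the current phase that end at the current step. Let $n_D(a)$ be the number of selections of $a$ in $D$. The first test removes $\nu$ if
$$\Big|\sum_{t\in D:\,a_t=a}(r_t-\nu)\Big|>\sqrt{\Lambda\, n_D(a)}.\tag{3}$$

The second test imitates the likelihood ratio (2). Suppose that $D$ is partitioned into dyadic intervals $I$ of equal length, and let $\lambda,\gamma\in\{2^{-1},\dots,2^{-\Lambda}\}$. With $p=\min_{t\in D}p_t(a)$, put
$$z_t=\lambda\,\frac{p}{p_t(a)}\,\mathbf 1\{a_t=a\}(r_t-\nu),$$
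and define $\Gamma$ by (2). The value $\nu$ is removed if, for some such choice,
$$\Gamma\ge e^\Lambda.\tag{4}$$

**Remark 6** *The algorithm runs in time polynomial in $T$. We have tried to reduce neither this time nor the powers of $\log T$ in the regret.*

## 5. Regret analysis

### 5.1. Preliminaries

For the analysis, we continue each phase virtually to its planned end, or to time $T$ if that is earlier, even when the episode stops. The real phase is an initial part of this run. Given the past and the weights $w$ and $(Y_D)$, the pairs $(a_t,r_t)$ of the run are independent. For the variables of the second test we have
$$|z_t|\le\tfrac12,\qquad\mathbb Ez_t=\lambda p\,(\mu_t(a)-\nu),\qquad\mathbb Ez_t^2\le\lambda^2p.\tag{5}$$

**Lemma 7** *With probability $1-O(T^{-3})$, the following hold for all phases, all their intervals $D$, and all arms $a$.*

*(i) $\big|\sum_{t\in D:a_t=a}(r_t-\mu_t(a))\big|\le\sqrt{\Lambda n_D(a)/2}$.*

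*(ii) If $\sum_{t\in D}p_t(a)\ge8\Lambda$, then $n_D(a)\ge\frac12\sum_{t\in D}p_t(a)$.*

*(iii) Condition (4) does not hold on $D$ for any grid value $\nu$ with $|\mu_t(a)-\nu|\le1/T$ throughout $D$.*

**Proof** A single instance of (i) fails with probability at most $2e^{-\Lambda}$, by Hoeffding's inequality given the selected arms. For (ii), the Chernoff bound gives $e^{-\Lambda}$. In (iii), independence and (5) give $\mathbb E\Gamma\le(1+1/T)^T\le e$, so Markov's inequality gives $e^{1-\Lambda}$. There are at most $T$ phases, with $O(KT^3\Lambda^3)$ instances in each, and $\Lambda^3e^{-\Lambda}\le T^{-16}$. ∎

The next two lemmas are proved in the appendix. The first shows that spreading changes over many arms does not hide them.

**Lemma 8** *Fix numbers $n_a\ge0$ with sum $n>0$. With probability at least $1-e^{-\Lambda}$ over $w$, some arm satisfies $n_a\ge n/(2K)$ and $w(a)n_a\ge n/(K\Lambda^2)$.*

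**Lemma 9** *Condition on the past and on the weights of a phase. Let $D$ consist of $M$ consecutive dyadic intervals of length $W$, and let $\delta\in[T^{-1/2},1/2]$ be a power of two. Suppose that $\mu_t(a)\ge\nu+\delta$ throughout $n\ge1$ of these intervals. Put $\phi=W\delta^2\min_{t\in D}p_t(a)$, and assume that either*

*(i) $\phi\ge9\Lambda$, or*

*(ii) $n\phi\ge2^{10}\Lambda^{3/2}\sqrt M$ and $nW\delta^2\ge32M$.*

*Then with probability at least $1-3e^{-\Lambda}$, the value $\nu$ is removed from $\mathcal C(a)$ by the end of $D$.*

### 5.2. Counting episodes and updates

Assume the event of Lemma 7. As long as no mean changes within an episode, the grid value nearest to the mean of each arm survives. For test (4) this is (iii). For test (3) it follows from (i), since $\sqrt{\Lambda n/2}+n/T\le\sqrt{\Lambda n}$ for $n\le T$.

So every episode except possibly the last contains a change after its first step. Let $\tilde L$ be the number of episodes, $S_\ell$ the length of episode $\ell$, and $L_\ell$ the number of stationary segments that it meets. Then
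$$\tilde L\le L,\qquad\sum_\ell L_\ell\le2L.\tag{6}$$

Episode $\ell$ has at most $1+\log_2T$ phases, and their planned lengths sum to at most $2S_\ell$. A phase causes at most one update at its start and two for each active interval. An interval $D$ is active with probability at most $|D|/\tau$, so the expected number of active intervals is at most $(1+\log_2H)H/\tau$. Since $H/\tau\le1+2HU_\ell/T$, the expected total number of updates is
$$O\Big(L\log^2T+\max_{\ell\le L}U_\ell\,\log T\Big).\tag{7}$$

### 5.3. Accuracy of the estimates

**Lemma 10** *On the event of Lemma 7, in every phase and for every arm,*
$$\overline\mu(a)-\underline\mu(a)\le(g(a)+\kappa)/4.\tag{8}$$

**Proof** For $H=1$ we have $\kappa\ge4$, and (8) is trivial. Suppose that (8) holds in some phase, and let primes refer to the next phase of the same episode.

Put $\beta=\max\{\kappa,g(a)\}$. We claim that $\overline\mu'(a)-\underline\mu'(a)\le\beta/8$. This is clear if $\beta\ge8$. Otherwise, since $H\kappa^2\ge2^{10}\Lambda^2K$,
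$$\sum_tp_t(a)\ge\frac{H\kappa}{K\Lambda\beta}\ge\frac{2^{10}\Lambda}{\beta^2}\ge8\Lambda.$$
So arm $a$ is selected $n\ge2^9\Lambda/\beta^2$ times in the phase. By (3), any two surviving values differ by at most $2\sqrt{\Lambda/n}\le\beta/8$, which proves the claim.

The candidate sets shrink and remain nonempty. Thus $\theta'\ge\underline\mu(b)\ge\theta-\kappa/4$, and $g'(a)\ge g(a)-\kappa/4$. It follows that $\beta\le g'(a)+\kappa\le g'(a)+2\kappa'$, which gives (8) for the next phase. ∎

### 5.4. Splitting the regret

We have $R=\mathbb E\sum_t(\mu_t^*-r_t)$. Within a phase we write
$$\mu_t^*-r_t=[\mu_t^*-\theta]+[\theta-\underline\mu(a_t)]+[\underline\mu(a_t)-r_t].\tag{9}$$
Let $[t_0,t_1]$ be the steps of the phase that are really played.

*The third term.* For each arm, some $\nu\ge\underline\mu(a)$ survives test (3) on $[t_0,t_1-1]$. By the Cauchy–Schwarz inequality, the third term sums to at most $1+\sqrt{\Lambda KH}$ over the phase.

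*The second term.* This term is nonnegative. If (8) holds, its expectation given the past and the weights is at most
$$\frac54\sum_ap_t(a)g(a)+\frac\kappa4\le2\kappa y_t.$$
Also $\mathbb Ey_t\le(1+\log_2H)(1+\log T)\le\Lambda^2$. Condition (8) is determined at the start of the phase. Given any past for which it holds, the second term therefore contributes at most $2\Lambda^2\kappa H$ in expectation.

*The first term* measures improvements of arms that have not been detected. We bound it in the next two sections.

### 5.5. Counting undetected windows

Fix a phase and condition on its past. A *window* is a dyadic interval $I\subseteq[1,T]$ of the phase on which no mean changes and $\mu_t^*>\theta$. Let $a_I$ be a best arm on $I$. The window has *type* $(W,\delta)$, where $\delta\in\{1/2,1/4,\dots\}$, if $|I|=W$ and
$$\delta<\mu_t^*-\overline\mu(a_I)\le2\delta.$$
On such a window,
$$\mu_t^*-\theta\le2\delta,\qquad g(a_I)\le2\delta,\qquad\mu_t(a_I)\ge\nu+\delta\ \text{ for all }\nu\in\mathcal C(a_I).\tag{10}$$

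Call a type *long* if $W\delta^2\ge K\Lambda^4$. There are at most $\Lambda^2$ long types. For a long type, put
$$q=\frac{\kappa}{2K\Lambda^2},\qquad x=qW\delta,$$
and let $J\ge0$ be the least integer with $2^Jx\ge9$. Since $x\ge\kappa\Lambda^2/2\ge18/T$, we have $2^J\le T$. Define
$$M_j=\max\Big\{1,\frac{\tau}{2^jW}\Big\},\qquad k_j=\frac{2^{10}\Lambda^{3/2}\sqrt{M_j}}{2^jx}+\frac{64KM_j}{W\delta^2},\qquad n^*=\sum_{0\le j<J}\Lambda2^{j+1}k_j.$$

**Lemma 11** *With probability $1-O(T^{-3})$, in every phase and for every long type, at most $n^*$ windows of that type end before $t_1$.*

**Proof** Fix a long type and mark its first $\lfloor n^*\rfloor+1$ windows. If there are fewer, there is nothing to prove. The marked windows are determined by the past, because the means are fixed in advance. We show that with high probability the episode ends no later than the last marked window.

*Step 1: some level has many heavy cells.* For $0\le j\le J$, the *cells* of level $j$ are the dyadic intervals of length $M_jW$. Each cell of level $j+1$ lies in a cell of level $j$. A cell of level $j<J$ is *heavy* if it contains at least $k_j$ marked windows. A cell of level $J$ is heavy if it contains at least one.

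We claim that either level 0 has a heavy cell, or some level $j\ge1$ has at least $\Lambda2^j$ heavy cells. Suppose not. Then for each marked window, its cell of level $J$ is heavy and its cell of level 0 is not. So there is a $j<J$ for which its cell of level $j+1$ is heavy and its cell of level $j$ is not. For a given $j$, there are fewer than $\Lambda2^{j+1}$ such cells of level $j+1$, and each contains fewer than $k_j$ marked windows. Thus there are at most $n^*$ marked windows, a contradiction.

*Step 2: a heavy cell is sampled at a high rate.* Let $j$ be a level given by Step 1. With probability at least $1-e^{-\Lambda}$, one of its heavy cells has $Y_D\ge2^j$. For $j=0$ this is certain, and otherwise the failure probability is at most $(1-2^{-j})^{\Lambda2^j}$.

Take the first such cell $D$. It is active, since $|D|\ge\tau2^{-j}$. Thus $y_t\ge2^j$ on $D$. Let $n_a$ be the number of marked windows $I\subseteq D$ with $a_I=a$, and cut $D$ off after its last marked window. What remains consists of at most $M_j$ dyadic intervals of length $W$. By (10), each arm with $n_a\ge1$ satisfies
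$$\phi_a:=W\delta^2\min_{t\in D}p_t(a)\ \ge\ w(a)\min\{W\delta^2,\ 2^j\kappa W\delta/2\}\ \ge\ w(a)K\Lambda^2\min\{\Lambda^2,2^jx\}.\tag{11}$$

*Step 3: some arm loses all its candidates.* If $j=J$, take any arm with $n_a\ge1$. Then (11) and $w(a)\ge1/(K\Lambda)$ give $\phi_a\ge9\Lambda$.

If $j<J$, then $2^jx<9$ and $\sum_an_a\ge k_j$. The weights $w$ are independent of the choice of $D$. By Lemma 8 and (11), with probability at least $1-e^{-\Lambda}$ some arm has
$$n_a\phi_a\ge k_j2^jx\ge2^{10}\Lambda^{3/2}\sqrt{M_j},\qquad n_aW\delta^2\ge\frac{k_jW\delta^2}{2K}\ge32M_j.$$

In both cases, by (10), Lemma 9 applies to each of the at most $T+1$ values in $\mathcal C(a)$. Except with total probability $O(Te^{-\Lambda})$, this set is empty by the end of $D$. A union bound over the types and phases completes the proof. ∎

### 5.6. Bounding the regret from undetected changes

Assume the event of Lemma 11, and consider a phase of episode $\ell$. Partition $[t_0,t_1-1]$ into at most $\Lambda L_\ell$ dyadic intervals without change. Only the windows among them contribute positively to the first term of (9). By (10), a window of type $(W,\delta)$ contributes at most $2A$, where $A=W\delta$.

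If the type is not long, then $A\le\Lambda^2\sqrt{KW}$. By the Cauchy–Schwarz inequality, all such windows together contribute $\tilde O(\sqrt{KL_\ell H})$.

Now let a long type occur $n\ge1$ times in the partition. Then $n\le n^*$. In particular $J\ge1$, so that $A<9/q$ and $nA<9n/q$. For $j<J$ we have $\sqrt{M_j}\le1+\sqrt{\tau/W}$ and $2^jM_j\le9/x+\tau/W$. Using also $x=qA$, $W\ge A$ and $W\delta^2\ge K$, we get
$$n\le n^*\lesssim\frac1{qA}+\frac{\sqrt\tau}{qA^{3/2}}+\frac{K\tau}{A^2}.$$
Depending on which of the three terms is largest, this gives
$$nA\lesssim\frac1q,\qquad\text{or}\qquad nA\lesssim\Big(\frac{n\tau}{q^2}\Big)^{1/3},\qquad\text{or}\qquad nA\lesssim\sqrt{nK\tau}.$$

Put $N_\ell=B_\ell/(KU_\ell)$. We have $n\le\Lambda L_\ell$, $1/q\lesssim KT/B_\ell$, and $\tau\le\min\{H,N_\ell KT/B_\ell\}$. We combine the three cases with $nA<9n/q$, sum over the long types, and add the step $t_1$. This yields
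$$\sum_{t=t_0}^{t_1}(\mu_t^*-\theta)\lesssim\sqrt{KL_\ell H}+\Psi_\ell,\qquad\text{where}\quad\Psi_\ell=\frac{KT}{B_\ell}\Big(1+\min\{L_\ell,(L_\ell N_\ell)^{1/3}\}\Big).$$

### 5.7. Proof of Theorem 3

Summing the three terms of (9) over all phases gives
$$R\lesssim1+\mathbb E\sum_{\ell\le\tilde L}\Big(\frac{B_\ell S_\ell}{T}+\sqrt{KL_\ell S_\ell}+\Psi_\ell\Big).$$
The sum is always $O(T^2)$, so events of probability $O(T^{-3})$ can be ignored, and we may assume (6). The first two terms then sum to at most $\max_{\ell\le L}B_\ell+\sqrt{2KLT}$. For the last term we use
$$\min\{L_\ell,(L_\ell N_\ell)^{1/3}\}\le\sqrt{L_\ell}\,N_\ell^{1/4},\qquad\sum_\ell\sqrt{L_\ell/\ell}\lesssim\sqrt L.\tag{12}$$
The first inequality bounds the minimum by the geometric mean with weights $1/4$ and $3/4$. The second follows from (6) and the Cauchy–Schwarz inequality.

(a) Take $B_1=B$ and $U_1=U$. For $\ell\ge2$ take $B_\ell=\sqrt{K\ell T}$ and $U_\ell=\sqrt{\ell T/K}$, so that $N_\ell=1$. By (12), $\sum_{\ell\ge2}\Psi_\ell\lesssim\sqrt{KLT}$. Since $KT/B\le B$ and $L_1\le L$, the term $\Psi_1$ is within the claimed bound.

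(b) Let $\rho=(T/(KU^2))^{1/14}\ge1$, and take $B_\ell=\rho\sqrt{K\ell T}$ and $U_\ell=U\sqrt\ell$. Then $N_\ell=\rho^8$. By (12), $\Psi_\ell\le2\rho\sqrt{KTL_\ell/\ell}$ and $\sum_\ell\Psi_\ell\lesssim\rho\sqrt{KLT}$.

(c) Take $B_\ell=\sqrt{KL_0T}$ and $U_\ell=1$. By (6), $\sum_\ell\Psi_\ell\le3L\sqrt{KT/L_0}\le3\sqrt{KL_0T}$.

In all three cases the bound on the updates follows from (7). ∎

## 6. Conclusion

The frequent interruptions of ADSWITCH cannot be avoided altogether. To keep its guarantee up to logarithmic factors, $\tilde\Theta(\sqrt{T/K})$ policy updates on stationary problems are necessary and sufficient. With $U$ updates below this threshold, the price of an unknown number of changes is the factor $(T/(KU^2))^{1/14}$, again up to logarithms.

Our lower bound constrains the updates on a single stationary problem. We do not know whether the $\tilde O(U\sqrt L+L)$ updates of Theorem 3(b) are needed on problems with many changes. The exact logarithmic factors also remain open.

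## Appendix A. Proof details of Section 5.1

### A.1. Proof of Lemma 8

Put $d_a=\lfloor2Kn_a/n\rfloor$, so that $\sum_ad_a\ge K$. Reveal a uniform permutation $\sigma$ arm by arm, in order of decreasing $d_a$. If all earlier arms $a'$ had $\sigma(a')>d_{a'}$, then no rank up to $d_a$ has been used. So $\sigma(a)\le d_a$ has conditional probability at least $\min\{1,d_a/K\}$. The probability that this happens for no arm is at most $\exp(-\sum_ad_a/K)\le1/e$.

Hence, with probability at least $1-e^{-\Lambda}$, there are $i$ and $a$ with $1\le\sigma_i(a)\le2Kn_a/n$. This arm satisfies $n_a\ge n/(2K)$ and
$$w(a)n_a\ge\frac{n_a}{\Lambda Z_K\sigma_i(a)}\ge\frac{n}{2K\Lambda Z_K}\ge\frac n{K\Lambda^2}.\qquad∎$$

### A.2. An inequality for a single interval

The next lemma holds whatever the means do inside the interval. It limits how much other changes can cancel the evidence collected by test (4).

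**Lemma 12** *Let $z_t$, $t\in I$, be independent with $|z_t|\le1/2$, and let $X=X_I$ be as in (2). Put $m=\sum_t\mathbb Ez_t$. Suppose that $\sum_t\mathbb Ez_t^2\le v\le1/16$ and $\sum_t(\mathbb Ez_t)^2\le h$. Then for $0<\gamma\le1/16$,*
$$\mathbb E\frac1{1-\gamma+\gamma X}\le\exp\Big(-\frac\gamma8\min\{m^2,1\}+2\gamma h+2\gamma^2v^2\Big).$$

**Proof** We use that $1/(1+y)\le1-y+2y^2$ and $1+y\ge e^{y-y^2}$ for $y\ge-1/2$. By symmetry we may assume $m\ge0$.

Suppose first that $m>1$. Since $X\ge\frac12\prod_t(1+z_t)$,
$$\mathbb E[1/X]\le2e^{-m+2v}\le2e^{-7/8}<7/8.$$
By convexity, $1/(1-\gamma+\gamma X)\le1-\gamma+\gamma/X$. So the expectation is at most $1-\gamma/8$.

Now let $m\le1$. Then
$$\mathbb EX\ge e^{-h}\cosh m\ge1+m^2/2-3h/2.$$
With $s=\sum_t\mathbb Ez_t^2$, expanding the square gives
$$\mathbb EX^2\le\tfrac14\big(e^{s+2m}+e^{s-2m}+2e^{-s}\big)=\cosh s+e^s\sinh^2m\le1+v^2+2m^2.$$
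Thus $\mathbb E(X-1)^2\le v^2+m^2+3h$. Taking $y=\gamma(X-1)$, we find
$$\mathbb E\frac1{1+y}\le1-\gamma\Big(\frac{m^2}2-\frac{3h}2\Big)+2\gamma^2(v^2+m^2+3h)\le1-\frac{\gamma m^2}8+2\gamma h+2\gamma^2v^2.\qquad∎$$

### A.3. Proof of Lemma 9

Suppose that $\phi\ge9\Lambda$, and take one of the $n$ intervals. We apply the Chernoff and Hoeffding bounds as in Lemma 7. With probability at least $1-3e^{-\Lambda}$, arm $a$ is selected $k\ge\phi/(2\delta^2)\ge4.5\Lambda/\delta^2$ times in this interval, and the sum in (3) is at least
$$k\delta-\sqrt{\Lambda k/2}>\sqrt{\Lambda k}.$$
Then $\nu$ is removed.

Now suppose that $\phi<9\Lambda$ and that (ii) holds. Put $\alpha=1/(16\Lambda)$ and $\lambda=\alpha\delta$, and let $\gamma$ be the power of two in $(n/(64M),\,n/(32M)]$. Both $\lambda$ and $\gamma$ are among the values used by test (4). By (5), Lemma 12 applies to each of the $M$ intervals with
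$$v=\lambda^2pW=\alpha^2\phi\le\frac1{16},\qquad h=\lambda^2p^2W=\frac{\alpha^2\phi^2}{W\delta^2}.$$
In $n$ of the intervals we have $m\ge\lambda pW\delta=\alpha\phi$, and $\alpha\phi\le1$. By independence and (ii),
$$\log\mathbb E\frac1\Gamma\le\gamma\alpha^2\phi^2\Big(-\frac n8+\frac{2M}{W\delta^2}+2\gamma M\alpha^2\Big)\le-\frac{\gamma\alpha^2\phi^2n}{32}\le-\frac{n^2\phi^2}{2^{19}\Lambda^2M}\le-2\Lambda.$$
Markov's inequality gives $\mathbb P(\Gamma<e^\Lambda)\le e^\Lambda\,\mathbb E[1/\Gamma]\le e^{-\Lambda}$. So test (4) removes $\nu$ with probability at least $1-e^{-\Lambda}$. ∎
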